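# A Short Proof of Mean-Square Convergence for Diffusion LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the mean-square convergence theorem of Cattivelli and Sayed for diffusion LMS. The setting is theirs: a linear data model with independent noise, regressors that are independent in time and space, and step-sizes for which a certain fourth-moment matrix is stable. The combination matrices are arbitrary left-stochastic matrices, and no small step-size approximation is made. The proof rests on one observation: the transition matrix seen by a node is an average of transition matrices of single LMS filters that move through the network. One use of convexity then gives convergence, and the steady-state formulas follow. We also derive the closed form for Gaussian regressors, with two corrections to its printed version.**

***Index Terms*—Adaptive networks, diffusion LMS, distributed estimation, mean-square stability, products of random matrices.**

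## I. Introduction

Consider $N$ nodes that wish to learn a common $M\times1$ vector $w^o$. At time $i$, node $k$ observes a scalar $\boldsymbol d_k(i)$ and a $1\times M$ regressor $\boldsymbol u_{k,i}$. In diffusion LMS, each node alternates LMS updates with averages of its neighbors' estimates. The basic question is whether the mean-square error of the network converges, and to what value.

Diffusion LMS was studied by Lopes and Sayed [2] and generalized by Cattivelli and Sayed [1]. The main result of [1], its Theorem 2, concerns a linear model with independent regressors. It states that the network converges in the mean-square sense whenever a matrix $\bar F$, which does not involve the combination matrices, is stable. It also gives the limiting errors exactly.

The proof in [1] uses a Cayley–Hamilton state-space model and a lemma asserting that multiplication by stochastic matrices preserves stability. That lemma needs further hypotheses. Sayed [3, App. D] proved it for block diagonal Hermitian matrices, using the block maximum norm of [4]. This norm is carried over to second moments by block Kronecker products, as in [5]. Chen and Sayed [6] instead apply convexity at every iteration, and obtain error bounds under a different sufficient condition on the step-sizes.

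Our aim is to prove the theorem under its original hypothesis without this apparatus. We expand the whole recursion over paths in the network and apply convexity once, which leaves only a single filter to analyze. The ingredients are familiar. Path expansions are standard for Markov chains, and the use of Kronecker products for moments of random products goes back to Bellman [7]. The symmetry of the second-moment operator of one LMS filter is exploited, for example, by Défossez and Bach [8]. The error recursion and the variance relation are those of [1], and we rederive them. Our contribution is the reduction to one filter, in Lemma 1.

Section II states the algorithm. Section III proves both theorems of [1] and compares the argument with earlier ones. The Gaussian closed form printed in [1] is incorrect for real data with $M\ge2$, and it has an error in the ordering of entries. We prove the corrected form and explain both points in Appendix II.

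## II. Problem Formulation

### A. Diffusion LMS

The general diffusion filter of [1, (28)] is, for $i\ge0$,

$$
\begin{cases}
\boldsymbol\phi_{k,i-1}=\sum_{l=1}^N p_{1,l,k}\,\boldsymbol w_{l,i-1}\\[2pt]
\boldsymbol\psi_{k,i}=\boldsymbol\phi_{k,i-1}+\mu_k\sum_{l=1}^N s_{l,k}\,\boldsymbol u_{l,i}^*\,[\boldsymbol d_l(i)-\boldsymbol u_{l,i}\boldsymbol\phi_{k,i-1}]\\[2pt]
\boldsymbol w_{k,i}=\sum_{l=1}^N p_{2,l,k}\,\boldsymbol\psi_{l,i}.
\end{cases}\tag{1}
$$

The step-sizes $\mu_k$ are positive. The matrices $P_1=[p_{1,l,k}]$, $S=[s_{l,k}]$ and $P_2=[p_{2,l,k}]$ are left-stochastic, meaning that their entries are non-negative and

$$
\mathbb 1^TP_1=\mathbb 1^TS=\mathbb 1^TP_2=\mathbb 1^T.\tag{2}
$$

The choices $P_1=I$ and $P_2=I$ give the Adapt-then-Combine and Combine-then-Adapt algorithms, respectively.

### B. Notation

Boldface letters are random, and $^*$ denotes conjugate transposition. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. A matrix is *stable* if its spectral radius is less than one. With $\sigma=\mathrm{vec}(\Sigma)$, both $\|x\|^2_\Sigma$ and $\|x\|^2_\sigma$ stand for $x^*\Sigma x$.

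For a square random matrix $\boldsymbol X$ with finite second moments, let

$$K(\boldsymbol X)\triangleq\mathrm E(\boldsymbol X^T\otimes\boldsymbol X^*).$$

The usual rules for Kronecker products give

$$
\mathrm{vec}(\mathrm E\,\boldsymbol X^*\Sigma\boldsymbol X)=K(\boldsymbol X)\,\mathrm{vec}(\Sigma),\tag{3}
$$

$$
K(\boldsymbol X\boldsymbol Y)=K(\boldsymbol Y)K(\boldsymbol X)\quad\text{for independent }\boldsymbol X,\boldsymbol Y,\tag{4}
$$

$$
\|K(\boldsymbol X)\|\le\mathrm E\|\boldsymbol X\|^2\le\mathrm E\|\boldsymbol X\|_{\mathrm F}^2.\tag{5}
$$

## III. Performance Analysis

### A. Modeling Assumptions

We use the model of [1], with its implicit moment conditions written out.

*Assumption 1:* The data satisfy

$$
\boldsymbol d_k(i)=\boldsymbol u_{k,i}w^o+\boldsymbol v_k(i).\tag{6}
$$

The regressors are independent over $k$ and $i$. Their moments up to order four are finite and do not depend on $i$, and $R_{u,k}=\mathrm E\,\boldsymbol u_{k,i}^*\boldsymbol u_{k,i}>0$. The noises $\boldsymbol v_k(i)$ have zero mean and variance $\sigma_{v,k}^2$, and are independent of one another and of the regressors. The initial estimates have finite second moments and are independent of the data.

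Let $\mathcal P_1=P_1\otimes I_M$, $\mathcal P_2=P_2\otimes I_M$, $\mathcal S=S\otimes I_M$ and $\mathcal M=\mathrm{diag}\{\mu_kI_M\}$. Define

$$
\boldsymbol{\mathcal D}_i=\mathrm{diag}\Big\{\sum_l s_{l,k}\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}\Big\}_{k=1}^N,\qquad
\mathcal D=\mathrm E\,\boldsymbol{\mathcal D}_i,\qquad
\mathcal G=\mathcal S^T\mathrm{diag}\{\sigma_{v,k}^2R_{u,k}\}\,\mathcal S .
$$

The diagonal blocks of $\boldsymbol{\mathcal B}_i=I-\mathcal M\boldsymbol{\mathcal D}_i$ are the Hermitian matrices

$$
\boldsymbol B_{k,i}=I_M-\mu_k\sum_l s_{l,k}\boldsymbol u_{l,i}^*\boldsymbol u_{l,i}.\tag{7}
$$

Stack the errors $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$ into a vector $\tilde{\boldsymbol w}_i$. Substituting (6) into (1) and using (2) gives

$$
\tilde{\boldsymbol w}_i=\boldsymbol{\mathcal A}_i\tilde{\boldsymbol w}_{i-1}-\boldsymbol y_i,\tag{8}
$$

where $\boldsymbol y_i=\mathcal P_2^T\mathcal M\mathcal S^T\mathrm{col}\{\boldsymbol u_{k,i}^*\boldsymbol v_k(i)\}$ and

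$$
\boldsymbol{\mathcal A}_i=\mathcal P_2^T\,\mathrm{diag}\{\boldsymbol B_{1,i},\dots,\boldsymbol B_{N,i}\}\,\mathcal P_1^T.\tag{9}
$$

By Assumption 1, $\boldsymbol{\mathcal A}_i$ is independent of $\tilde{\boldsymbol w}_{i-1}$, and $\boldsymbol y_i$ has zero conditional mean given both. The covariance of $\boldsymbol y_i$ is $\mathcal P_2^T\mathcal M\mathcal G\mathcal M\mathcal P_2$.

### B. Mean Stability

One lemma serves for both the mean and the mean-square analysis.

*Lemma 1:* Let $\boldsymbol B_{k,i}$ be any Hermitian $M\times M$ random matrices with finite second moments, such that the families $\{\boldsymbol B_{k,i}\}_{k=1}^N$ are independent over $i$. Suppose that $\rho(K(\boldsymbol B_{k,i}))\le\gamma$ for all $k$ and $i$. Then, for all left-stochastic $P_1$ and $P_2$, the matrices (9) satisfy

$$
\boxed{\ \mathrm E\|\boldsymbol{\mathcal A}_i\cdots\boldsymbol{\mathcal A}_0\|_{\mathrm F}^2\le NM\gamma^{i+1}.\ }\tag{10}
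$$

*Proof:* The argument is given in Appendix I. □

Its first consequence is [1, Theorem 1].

*Theorem 1:* Under Assumption 1, $\mathrm E\,\tilde{\boldsymbol w}_i\to0$ for every initial condition and all left-stochastic $P_1,P_2$ exactly when

$$
0<\mu_k<\frac{2}{\lambda_{\max}\big(\sum_l s_{l,k}R_{u,l}\big)},\qquad k=1,\dots,N.\tag{11}
$$

*Proof:* Let $B_k=\mathrm E\,\boldsymbol B_{k,i}$. By (8),

$$\mathrm E\,\tilde{\boldsymbol w}_i=\mathcal P_2^T\,\mathrm{diag}\{B_k\}\,\mathcal P_1^T\,\mathrm E\,\tilde{\boldsymbol w}_{i-1}.$$

Since $\sum_l s_{l,k}R_{u,l}>0$, condition (11) says that every $B_k$ is stable. For sufficiency, apply Lemma 1 to the constant matrices $B_k$, with $\gamma=\max_k\rho(B_k)^2$. For necessity, take $P_1=P_2=I$. □

### C. Variance Relation

Define

$$
\bar F=K(\boldsymbol{\mathcal B}_i),\qquad
F=K(\boldsymbol{\mathcal A}_i)=(\mathcal P_1\otimes\mathcal P_1)\,\bar F\,(\mathcal P_2\otimes\mathcal P_2).\tag{12}
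$$

Expanding $\boldsymbol{\mathcal B}_i=I-\mathcal M\boldsymbol{\mathcal D}_i$ shows that these are the matrices (51) and (41) of [1].

Take the expected squared norm of (8) with any weight $\Sigma\ge0$. The cross terms vanish, and (3) gives

$$
\mathrm E\|\tilde{\boldsymbol w}_i\|_\sigma^2=\mathrm E\|\tilde{\boldsymbol w}_{i-1}\|_{F\sigma}^2+r^T\sigma,\qquad
r\triangleq\mathrm{vec}(\mathcal P_2^T\mathcal M\mathcal G^T\mathcal M\mathcal P_2).\tag{13}
$$

### D. Gaussian Regressors

In this subsection only, suppose that the regressors are zero-mean Gaussian. Let $\beta=1$ if they are circular complex and $\beta=2$ if they are real. Put $\mathcal S_m=\mathrm{diag}\{s_{m,1}I_M,\dots,s_{m,N}I_M\}$. The calculation in Appendix II gives

$$
\bar F=(I-\mathcal D^T\mathcal M)\otimes(I-\mathcal D\mathcal M)
+\sum_{m=1}^N\big\{\mathcal S_m^T\otimes[\mathcal S_m(I_N\otimes R_{u,m})]\big\}\,\mathcal L_m\,(\mathcal M\otimes\mathcal M).\tag{14}
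$$

Here $\mathcal L_m$ is defined by $\mathcal L_m\mathrm{vec}(Q)=\mathrm{vec}(Z_m)$, where the $M\times M$ blocks of $Z_m$ are obtained from those of $Q$ by

$$
[Z_m]_{k,l}=\mathrm{Tr}(Q_{k,l}R_{u,m})\,I_M+(\beta-1)\,(Q_{k,l})^TR_{u,m}.\tag{15}
$$

### E. Mean-Square Performance

*1) Convergence Analysis:* Let $F_k=K(\boldsymbol B_{k,i})$ and $\gamma=\max_k\rho(F_k)$. The matrix $\bar F=\mathrm E(\boldsymbol{\mathcal B}_i^T\otimes\boldsymbol{\mathcal B}_i)$ is Hermitian. Restricting both of its Kronecker indices to node $k$ gives the principal submatrix $F_k$. Hence

$$
\gamma\le\|\bar F\|=\rho(\bar F).\tag{16}
$$

By (4), (5) and Lemma 1,

$$
\|F^{i+1}\|=\|K(\boldsymbol{\mathcal A}_i\cdots\boldsymbol{\mathcal A}_0)\|\le NM\gamma^{i+1}.\tag{17}
$$

Thus $F$ is stable whenever $\bar F$ is.

*2) Steady-State Performance:* Suppose that $\bar F$ is stable. Then $F^i\to0$ and $\sum_{j\ge0}F^j=(I-F)^{-1}$. Iterating (13) yields

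$$
\mathrm E\|\tilde{\boldsymbol w}_i\|_\sigma^2
=\mathrm E\|\tilde{\boldsymbol w}_{-1}\|_{F^{i+1}\sigma}^2+r^T\sum_{j=0}^iF^j\sigma
\ \longrightarrow\ r^T(I-F)^{-1}\sigma.\tag{18}
$$

The mean-square deviation (MSD) of node $k$ is the limit of $\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2$. Its excess mean-square error (EMSE) is the limit of $\mathrm E|\boldsymbol u_{k,i}\tilde{\boldsymbol w}_{k,i-1}|^2$, which equals $\mathrm E\|\tilde{\boldsymbol w}_{k,i-1}\|^2_{R_{u,k}}$ by independence. With $e_k$ the $k$th column of $I_N$, these two quantities correspond in (18) to the weights

$$
m_k=\mathrm{vec}(e_ke_k^T\otimes I_M),\qquad r_k=\mathrm{vec}(e_ke_k^T\otimes R_{u,k}).
$$

We have proved [1, Theorem 2], with its Gaussian formula corrected.

*Theorem 2:* Let Assumption 1 hold, let $P_1,S,P_2$ be left-stochastic, and suppose that $\bar F$ in (12) is stable. Then $F$ is stable, and the filter (1) converges in the mean-square sense: for every $\Sigma\ge0$, $\mathrm E\|\tilde{\boldsymbol w}_i\|_\Sigma^2$ has a finite limit that does not depend on the initial condition. In particular,

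$$
\boxed{\ \mathrm{MSD}_k=r^T(I-F)^{-1}m_k,\qquad\mathrm{EMSE}_k=r^T(I-F)^{-1}r_k.\ }\tag{19}
$$

For zero-mean Gaussian regressors, real or circular complex, $\bar F$ is given by (14), and $F$ follows from (12).

*Remark:* Inequality (17) implies $\rho(F)\le\gamma$. Taking $P_1=P_2=I$ and comparing with (16) gives $\rho(\bar F)=\max_k\rho(F_k)$. The hypothesis of Theorem 2 can therefore be checked on $N$ matrices of order $M^2$, in place of one matrix of order $N^2M^2$.

### F. Comparison With Earlier Proofs

*1) The Original Argument:* Lemma 1 of [1] asserts that $P_2^TXP_1^T$ is stable for every stable $X$. This fails for

$$
X=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad P_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P_1=I,
$$

where the product has eigenvalue $2$. A proof must therefore use more about $\bar F$ than its stability. The Cayley–Hamilton step can be dropped, as in (18), and later treatments already omit it.

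*2) The Block Maximum Norm:* The shortest other proof we know combines [3, App. D] with the block Kronecker product. This combination is applied in [5] to a small step-size approximation, but it also works for the exact $\bar F$. It has four steps:

1. Reorder the second-moment recursion so that $\bar F$ becomes block diagonal, with one block $\mathrm E(\boldsymbol B_{l,i}^T\otimes\boldsymbol B_{k,i})$ for each pair of nodes, and identify the reordered combination factors.
2. Introduce the block maximum norm and its induced matrix norm.
3. Evaluate that norm on the stochastic factors.
4. Evaluate it on block diagonal Hermitian matrices.

Both that proof and ours use convexity and the equality of norm and spectral radius for Hermitian matrices. Ours needs no reordering, no special norm and no supporting lemmas about such a norm. It also never estimates a moment that couples the matrices of two different nodes at the same time, because a path visits one node at a time.

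*3) Convexity at Every Step:* One could bound $\max_k\mathrm E\|\tilde{\boldsymbol w}_{k,i}\|^2$ one iteration at a time, in the manner of [6]. Contraction then requires $\mathrm E\,\boldsymbol B_{k,i}^2<I$, which is more restrictive than the hypothesis of Theorem 2.

For example, take $N=1$ and circular Gaussian regressors with $\mu_1R_{u,1}=\mathrm{diag}\{0.9,0.3\}$. By (14), the eigenvalues of $\bar F$ are $0.07$ (twice) and $0.7\pm\sqrt{0.0873}$, so $\bar F$ is stable. However, $\mathrm E\,\boldsymbol B_{1,i}^2=\mathrm{diag}\{1.09,0.85\}$. Applying convexity to whole paths avoids this loss.

## IV. Conclusion

In the absence of noise, the error of a diffusion LMS node is an average of the errors of single filters that travel through the network. Under the linear model and independence assumptions of [1], this fact gives mean-square convergence for all left-stochastic combination matrices whenever $\bar F$ is stable. It also gives the mean stability condition and the explicit bound (17).

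## Appendix I
## Proof of Lemma 1

Let $\boldsymbol\Phi_{k,i}$ be the $k$th block row of $\boldsymbol{\mathcal A}_i\cdots\boldsymbol{\mathcal A}_0$. By (9),

$$
\boldsymbol\Phi_{k,i}=\sum_{l,m}p_{2,l,k}\,p_{1,m,l}\;\boldsymbol B_{l,i}\boldsymbol\Phi_{m,i-1},\qquad
\boldsymbol\Phi_{m,-1}=e_m^T\otimes I_M.
$$

The coefficients are non-negative and add up to one. Unrolling the recursion, $\boldsymbol\Phi_{k,i}$ is therefore a convex combination, with non-random weights, of matrices $e_m^T\otimes\boldsymbol\Pi$, where

$$
\boldsymbol\Pi=\boldsymbol B_{k_i,i}\cdots\boldsymbol B_{k_0,0}
$$

is the product along a fixed sequence of nodes $k_0,\dots,k_i$.

Let $q=\mathrm{vec}(I_M)$, so that $\|q\|^2=M$. Each $K(\boldsymbol B_{k,j})=\mathrm E(\boldsymbol B_{k,j}^T\otimes\boldsymbol B_{k,j})$ is Hermitian, so its norm is at most $\gamma$. The factors of $\boldsymbol\Pi$ are independent, and (3) and (4) give

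$$
\mathrm E\|e_m^T\otimes\boldsymbol\Pi\|_{\mathrm F}^2
=\mathrm{Tr}(\mathrm E\,\boldsymbol\Pi^*\boldsymbol\Pi)
=q^TK(\boldsymbol B_{k_0,0})\cdots K(\boldsymbol B_{k_i,i})\,q
\le M\gamma^{i+1}.
$$

Since $\|\cdot\|_{\mathrm F}^2$ is convex, the same bound holds for $\mathrm E\|\boldsymbol\Phi_{k,i}\|_{\mathrm F}^2$. Summing over $k$ gives (10). □

## Appendix II
## Derivation of (14)

We follow the calculation in [1, App. II]. Let $\boldsymbol x=\boldsymbol u_{m,i}^*$ and $R=R_{u,m}$. Isserlis' formula [9] expresses a fourth moment of zero-mean jointly Gaussian variables as the sum, over the three pairings, of products of second moments. It extends to complex variables by linearity, and here it reads

$$
\mathrm E\,\boldsymbol x_a\bar{\boldsymbol x}_b\boldsymbol x_c\bar{\boldsymbol x}_d
=R_{ab}R_{cd}+R_{ad}R_{cb}+(\beta-1)R_{ac}R_{bd}.
$$

For any $M\times M$ matrix $W$, multiply by $W_{bc}$ and sum over $b$ and $c$ to obtain

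$$
\mathrm E\,\boldsymbol x\boldsymbol x^*W\boldsymbol x\boldsymbol x^*
=RWR+R\,[\mathrm{Tr}(WR)I_M+(\beta-1)W^TR].\tag{20}
$$

Regressors at different nodes are independent. By (20) and (15), the $(k,l)$ block of $\mathrm E\,\boldsymbol{\mathcal D}_iQ\boldsymbol{\mathcal D}_i-\mathcal DQ\mathcal D$ is therefore $\sum_m s_{m,k}s_{m,l}R_{u,m}[Z_m]_{k,l}$. Taking $Q=\mathcal M\Sigma\mathcal M$ gives

$$
\mathrm E\,\boldsymbol{\mathcal B}_i\Sigma\boldsymbol{\mathcal B}_i
=(I-\mathcal D\mathcal M)\Sigma(I-\mathcal M\mathcal D)+\sum_m\mathcal S_m(I_N\otimes R_{u,m})Z_m\mathcal S_m
$$

for every $\Sigma$. Vectorizing and using (3) yields (14). □

Formula (14) differs from the version printed in [1] in two respects. Neither affects the general convergence statement or (19).

1. For real data, [1] doubles the trace term in (20) instead of adding the transposed term. The two expressions agree when $M=1$. For $R=W=I_M$, however, the true value is $(M+2)I_M$, while the printed rule gives $(2M+1)I_M$.
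2. For complex data, our $\mathcal L_m$ is the matrix required by [1, (54)]. The explicit array in [1, (46)] produces $\mathrm{vec}(Z_m)$ when its input is stacked block by block, as $\mathrm{col}\{\mathrm{vec}(Q_{1,1}),\mathrm{vec}(Q_{2,1}),\dots,\mathrm{vec}(Q_{N,N})\}$. Its columns must be permuted for it to act on $\mathrm{vec}(Q)$.
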